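\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
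\DeclareMathOperator{\conv}{conv}

\title{Lifting the Curse of Expertise in Stackelberg Games\\with a Non-Myopic Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how an omniscient follower should respond to a learning leader in a repeated cooperative Stackelberg game, when the follower does not know the leader's algorithm. Zhao, Zhu, Jiao and Jordan (2023) posed this question after showing that best responses can make even linear games exponentially hard to learn. For every reward class and every $\eta\in(0,1]$, we give a memoryless response rule that best-responds with probability at least $1-\eta$ and under which UCB and Thompson sampling recover the eluder-dimension regret bound of a centralized learner, up to $1/\eta$ and logarithmic factors. The leader knows the rule but need not observe any response. The factor $1/\eta$ is unavoidable, even for jointly designed protocols. We also show that in every $d$-dimensional linear game the follower can make the leader's problem exactly a linear bandit of polynomial dimension, so that any linear bandit algorithm succeeds as a black box. When the follower's options are centrally symmetric, the optimal dimension is $\widetilde\Theta(d^3)$.
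\end{abstract}

\section{Introduction}

Many cooperative systems pair a learning agent with a partner who already understands the task \citep{hadfield2016,ananthakrishnan2026}. One expects such a partner to make learning easier. \citet{zhao2023} showed that the opposite can happen. In their repeated Stackelberg game, an omniscient follower best-responds to each move of a learning leader. With a $d$-dimensional linear reward, a single agent controlling both players has regret $\widetilde\bO(d\sqrt T)$, yet the leader can be forced to incur regret $\Omega(T^{(d-4)/(d-2)})$. They call this the \emph{curse of expertise}. They close by asking how a non-myopic expert should respond so as to speed up learning and maximize the long-term reward, without knowing the leader's exact algorithm. This paper addresses that question.

As an illustration, think of a robot that proposes a plan to a human operator, who either carries it out or replaces it with a safe default. A best-responding operator replaces every plan that is not already close to optimal, and so all poor plans look alike to the robot. Here the remedy is plain: the operator should sometimes carry out a poor plan. In a general game the operator has a continuum of responses and cannot tell which one the robot wants to test. The operator also does not know what software the robot runs, and the robot may be unable to see what the operator did.

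Concretely, in round $t$ the leader plays $a_t\in\cA$, the follower sees $a_t$ and plays $b_t\in\cB$, and both receive a noisy reward with mean $h^\star(a_t,b_t)$. The follower knows $h^\star$, while the leader knows only a class $\cH$ containing it. We measure the regret of the team,
\begin{equation}\label{eq:regret}
\cR(T)=\E\Big[\sum_{t=1}^T\Big(\max_{a,b}h^\star(a,b)-h^\star(a_t,b_t)\Big)\Big].
\end{equation}
This charges for every deviation of the follower, so it is at least the Stackelberg regret of \citet{zhao2023}. As in their model, the leader knows the follower's \emph{rule}, meaning how the follower would respond under each $h\in\cH$. The rule is now ours to choose. We ask three things of it.
\begin{enumerate}
\item \textbf{No knowledge of the algorithm.} One rule should serve all the standard learners.
\item \textbf{No memory.} The response should depend only on $h^\star$ and the current action. The players then cannot run a synchronized communication phase.
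\item \textbf{No observation.} The guarantee should hold when the leader sees only rewards, and hence at every noise level for observed responses.
\end{enumerate}

\subsection{Main results}

Our main result is that an arbitrarily small departure from myopia lifts the curse, for every reward class. Let $d_E$ be the eluder dimension of $\cH$ on \emph{pairs} $(a,b)$ and let $N$ be its covering number. The classical guarantee for a centralized learner is $\widetilde\bO(\sqrt{d_E T\log N})$ \citep{russo2013}.

\begin{theorem}[Lifting the curse, informal]
For every $\cH$ and $\eta\in(0,1]$, there is a memoryless rule that best-responds with probability at least $1-\eta$ in every round and under which a UCB leader has regret $\widetilde\bO(\eta^{-1}\sqrt{d_E T\log N})$. The same rule gives the same Bayesian regret for Thompson sampling with any prior. For linear games the bound is $\widetilde\bO(d\sqrt T/\eta)$.
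\end{theorem}

The rule marks a random half of the leader's actions for each hypothesis, and it occasionally gives a \emph{worst} response to a marked action. Little is lost by being this crude.

\begin{theorem}[Optimality, informal]
With unobserved responses, the rate $\eta^{-1}\sqrt{d_E T\log N}$ cannot be improved in general, even if the follower has memory and is designed jointly with the leader. Moreover, in every finite class, the worst-case regret of the rule over least-squares UCB leaders is within a factor $\widetilde\bO(\eta^{-2}+\log N)$, plus a $\sqrt T$ term, of that of any follower who best-responds to the optimal action.
\end{theorem}

In linear games we can dispense with any assumption on how the leader's algorithm works.

\begin{theorem}[Linearization, informal]
Every $d$-dimensional linear game has a memoryless rule under which the leader's mean reward is exactly linear in $\widetilde\bO(d^4)$ known features of her own action, with maximum within $1/T$ of the team optimum. Hence any linear bandit algorithm can be used as a black box. If the follower's options form centrally symmetric sets, then $\widetilde\bO(d^3)$ features suffice, and $\widetilde\Omega(d^3)$ can be necessary.
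\end{theorem}

\subsection{Related work}

\paragraph{Cooperative Stackelberg games.}
The closest work is \citet{zhao2023}. Their lower bound builds on the ReLU bandit of \citet{dong2021}, and their polynomial upper bounds concern particular games with observed responses. \citet{kao2022} and \citet{biyik2021} treat finite action sets where both players learn. We know of no earlier guarantee, for general linear or bounded-eluder-dimension games, that removes the curse by changing the expert's behavior. \citet{balcan2025} reduce Stackelberg learning to linear bandits in a different model, where the follower best-responds and has one of finitely many known types.

\paragraph{Assistance and teaching.}
That an informed partner should give up reward in order to be informative is a theme of machine teaching \citep{goldman1995} and of assistance games \citep{hadfield2016}. \citet{ananthakrishnan2026} give regret bounds for online assistance games that accommodate a whole family of learners. There the informed player moves first and is observed, and the bounds are polynomial in the numbers of actions. Our informed player moves second and may be unobserved, and our action sets are exponentially large or infinite.

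\paragraph{Bandits with function approximation.}
We use the confidence-set analysis of UCB and Thompson sampling due to \citet{russo2013,russo2014}, with the variant of the eluder dimension from \citet{foster2020} and \citet{li2022}. Our rigid chains resemble the sequences defining the dissimilarity dimension of \citet{brukhim2023}. The random table is a form of random coding \citep{shannon1948}. The difficulty is that the follower's influence on the reward varies arbitrarily with the hypothesis and the action, and may vanish, while the leader decides where the code is read. Our dimension lower bound combines the rank bound of \citet{alon2009} with the sign-pattern counting method of \citet{alon1985}.

\section{Formulation}\label{sec:form}

Let $\cH$ be a known class of functions $\cA\times\cB\to[0,1]$ containing $h^\star$, and fix a horizon $T\ge2$. The reward is $r_t=h^\star(a_t,b_t)+z_t$, where $z_t$ is zero-mean, $1$-sub-Gaussian, and independent of the past and of $(a_t,b_t)$. We assume that the following extrema are attained:
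\[
\overline h(a)=\max_b h(a,b),\qquad w_h(a)=\overline h(a)-\min_b h(a,b),\qquad V_h=\max_a\overline h(a).
\]
We call $w_h(a)$ the follower's \emph{influence}. For each $h$ we fix an action $a_h$ with $\overline h(a_h)=V_h$.

A \emph{follower strategy} maps $h^\star$ and the history $(a_1,r_1,\dots,a_{t-1},r_{t-1},a_t)$ to a distribution on $\cB$. It is \emph{memoryless} if it depends only on $(h^\star,a_t)$. It is \emph{$\eta$-myopic} if it always puts mass at least $1-\eta$ on best responses. It is \emph{faithful} if it best-responds whenever $a_t=a_{h^\star}$. Regret is defined by \eqref{eq:regret}.

\paragraph{Notations.}
We write $\B^d$ for the Euclidean unit ball, and $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$ and $\bO$ hide absolute constants. Let $\cH_0\subseteq\cH$ be a finite $1/T$-cover in the supremum norm, and put $N=|\cH_0|$ and $L=\log(3N)$. Let $[h]\in\cH_0$ be the representative of $h$, with $[h]=h$ on $\cH_0$. Put $h^\circ=[h^\star]$ and $\cA_0=\{a_g:g\in\cH_0\}$.

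The eluder dimension $\dim_E(\cH,\eps)$ is the largest $n$ for which there are $\eps'\ge\eps$, functions $g_0,\dots,g_n\in\cH$ and points $x_1,\dots,x_n\in\cA\times\cB$ with
\[
|g_j(x_j)-g_0(x_j)|>\eps',\qquad \sum_{i<j}\big(g_j(x_i)-g_0(x_i)\big)^2\le\eps'^2\qquad(1\le j\le n).
\]
We set $d_E=1+\dim_E(\cH,1/T)$.

\paragraph{Linear family.}
A game is \emph{linear} if $\cH$ consists of the functions $h_\theta(a,b)=\theta\cdot\phi(a,b)$ for $\theta\in\Theta\subseteq\B^d$, where each $\phi(a,\cB)$ is a compact subset of $\B^d$. Then $d_E=\bO(d\log T)$ \citep{russo2013}, and we can take $L=\bO(d\log T)$. We call $K_a=\conv\phi(a,\cB)$ the follower's \emph{menu} at $a$. Its points are the mean features of randomized responses.

\section{General Stackelberg games: Lifting the curse}\label{sec:main}

\subsection{Algorithm description}

Before play, draw a table $\xi:\cH_0\times\cA_0\to\{0,1\}$ in which $\xi(g,a_g)=0$ and all other entries are independent fair bits. Put $\xi(g,a)=0$ for $a\notin\cA_0$. The table is part of the rule and is public.

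\begin{algorithm}[ht]
\caption{A nearly myopic follower}\label{alg:follower}
\begin{algorithmic}
\STATE {\bfseries Input:} true reward $h^\star$, table $\xi$, parameter $\eta\in(0,1]$, leader's action $a$
\STATE With probability $\eta\,\xi([h^\star],a)$, play a minimizer of $h^\star(a,\cdot)$
\STATE Otherwise, play a maximizer of $h^\star(a,\cdot)$
\end{algorithmic}
\end{algorithm}

Under this rule the leader faces an ordinary stochastic bandit, whose mean under hypothesis $h$ is
\[
f_h(a)=\overline h(a)-\eta\,\xi([h],a)\,w_h(a).
\]
Write $f^\circ=f_{h^\circ}$. Then $\|f_{h^\star}-f^\circ\|_\infty\le1/T$, and $f_g(a_g)=V_g$ for all $g\in\cH_0$.

We consider leaders that, in each round, select some $h_t\in\cH_0$ by any method and play $a_t=a_{h_t}$. Let $n_t(a)$ count the plays of $a$ before round $t$.

\begin{definition}\label{def:consistent}
For $\beta,\gamma\ge1$, round $t$ is \emph{$(\beta,\gamma)$-consistent} if
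\[
\sum_{s<t}\big(f_{h_t}(a_s)-f^\circ(a_s)\big)^2\le\beta
\qquad\text{and}\qquad
n_t(a_t)\big(V_{h_t}-f^\circ(a_t)\big)^2\le\gamma .
\]
A leader is \emph{$(\beta,\gamma)$-optimistic} if, with probability at least $1-2/T$, every round is $(\beta,\gamma)$-consistent and has $V_{h_t}\ge V_{h^\circ}$.
\end{definition}

The first inequality is the usual least-squares guarantee. It implies the second with $\gamma=\beta$. Ordinary per-action confidence intervals give $\gamma=\bO(\log T)$.

\subsection{A centralized regret bound}

\begin{theorem}\label{thm:main}
Fix $\cH$, $T$ and $\eta$. With probability at least $0.99$ over the table, the following holds simultaneously for all $h^\star\in\cH$, all $\beta,\gamma\ge1$ and all sequences $h_1,\dots,h_T\in\cH_0$:
\begin{equation}\label{eq:main}
\sum_{t\ (\beta,\gamma)\text{-consistent}}\big(V_{h_t}-f^\circ(a_t)\big)_+\ \lesssim\ \sqrt{d_E\,\Gamma\,T},
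\qquad \Gamma:=\frac{\beta}{\eta^2}+\gamma L .
\end{equation}
In particular, against Algorithm~\ref{alg:follower} every $(\beta,\gamma)$-optimistic leader has $\cR(T)\lesssim\sqrt{d_E\Gamma T}$.
\end{theorem}

The follower needs neither $\beta$ nor $\gamma$. Since \eqref{eq:main} holds for every sequence, the leader may also use the table, private prior knowledge, or noisy responses in any way that preserves optimism.

The proof is in Appendix~\ref{app:main}. Its idea is as follows. Suppose a new hypothesis fits the rewards of many earlier actions. Wherever it gives the follower large influence, fitting the reward requires one bit of the table to come out right. The leader chooses among only $N$ hypotheses, so she can arrange only about $\log N$ such coincidences per step. On most of the other actions the hypothesis must therefore give the follower little influence. But then it fits the data for \emph{every} response, including the one a centralized learner would have tested. The next definition records this situation.

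\begin{definition}
A \emph{rigid chain at scale $\Delta$} is a sequence $(g_j,y_j)_{j=1}^k$ in $\cH\times\R$ such that, for all $j$,
\[
V_{g_j}>y_j+\Delta\qquad\text{and}\qquad\sum_{i<j}\ \sup_{b\in\cB}\big(g_j(a_{g_i},b)-y_i\big)^2\le(\Delta/16)^2 .
\]
\end{definition}

Rigid chains depend only on the game. We show that every long run of over-optimistic rounds contains a long rigid chain, and that rigid chains have length at most $d_E$.

\subsection{Examples}

Algorithm~\ref{alg:leader} is a standard UCB leader. In it, $f_{g,s}$ is the mean reward that hypothesis $g$ predicts for round $s$, given the follower's strategy and the history. Under Algorithm~\ref{alg:follower}, $f_{g,s}=f_g(a_s)$. We write $\ell_t(g)=\sum_{s<t}(r_s-f_{g,s})^2$, let $\hat\mu_t(a)$ be the empirical mean reward of $a$, and set
\[
\kappa=5\log(2NT)+2,\qquad\kappa'=5\log(2T^3)+2 .
\]

\begin{algorithm}[ht]
\caption{A UCB leader}\label{alg:leader}
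\begin{algorithmic}
\STATE {\bfseries Input:} a set $\cG\subseteq\cH_0$ containing $h^\circ$, a tie-breaking order. Initialize $\cC=\cG$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Test 1: delete from $\cC$ every $g$ with $\ell_t(g)>\min_{g'\in\cG}\ell_t(g')+4\kappa$
\STATE Test 2 (optional): delete every $g$ with $n_t(a_g)\ge1$ and $n_t(a_g)(\hat\mu_t(a_g)-V_g)^2>\kappa'$
\STATE Let $h_t$ maximize $V_g$ over $\cC$ (arbitrary if $\cC$ is empty), and play $a_{h_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By \emph{Thompson sampling} we mean drawing $\tilde h_t$ from the posterior and taking $h_t=[\tilde h_t]$.

\begin{corollary}\label{cor:leaders}
Fix a table as in Theorem~\ref{thm:main}. Algorithm~\ref{alg:leader} with both tests has
\[
\cR(T)\lesssim\eta^{-1}\sqrt{d_E\,L\,T\log T}.
\]
The Bayesian regret of Thompson sampling satisfies the same bound for every prior on $\cH$. With Test~1 alone, $\cR(T)\lesssim\sqrt{d_E\,\kappa\,(\eta^{-2}+L)\,T}$.
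\end{corollary}

For linear games the first bound is $\bO(\eta^{-1}d\sqrt T\log^{3/2}T)$. Thus a follower who deviates with probability at most $T^{-\alpha}$ obtains regret $\widetilde\bO(d\,T^{1/2+\alpha})$, whose exponent does not depend on $d$. A follower who never deviates can force $\Omega(T^{(d-4)/(d-2)})$.

\section{Optimality of the follower}\label{sec:opt}

\subsection{The price of myopia}

\begin{theorem}\label{thm:lower}
Suppose that the noise is standard Gaussian and the leader observes only rewards. There is an absolute constant $c>0$ such that the following hold for all sufficiently large $N$ and $d$.
\begin{enumerate}
\item[(a)] Let $\log N\le k\le N^{1/8}$, $N^{-1/8}\le\eta\le1$ and $T\ge k\eta^{-2}\log N$. There is a class of size $N$ with $d_E\lesssim k$ in which every pair of a leader and an $\eta$-myopic follower strategy has $\max_{h^\star}\cR(T)\gtrsim\eta^{-1}\sqrt{kT\log N}$.
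\item[(b)] Let $e^{-cd}\le\eta\le1$ and $T\ge d/\eta^2$. There is a $d$-dimensional linear game in which every such pair has $\max_{h^\star}\cR(T)\gtrsim\eta^{-1}\sqrt{dT}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches Corollary~\ref{cor:leaders} in $\eta$, $d_E$, $N$ and $T$ at once, up to $\sqrt{\log T}$. For linear games, part (b) shows that the dependence on $\eta$ and $T$ is tight. For constant $\eta$ the dependence on $d$ is tight too, because a linear bandit is a game with one response \citep{dani2008}.

\subsection{Near-optimality in every game}

The eluder dimension can be a loose measure of a particular game, and one may ask whether a tailored follower could then do much better. Let $\cH$ be finite and take $\cH_0=\cH$. For a follower strategy $F$, let $\cW(F)$ be the largest regret of Algorithm~\ref{alg:leader} with Test~1 alone, over all sets $\cG\subseteq\cH$, all tie-breaking orders and all $h^\star\in\cG$. This is the guarantee of a follower who knows that the leader is a least-squares optimist, but knows neither her prior knowledge nor how she breaks ties.

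\begin{theorem}\label{thm:every}
Let $\rho=\eta^{-2}+L$ and let $F_\xi$ be Algorithm~\ref{alg:follower}. For every finite $\cH$, with probability at least $0.99$ over the table,
\[
\cW(F_\xi)\ \lesssim\ \rho\log T\cdot\inf_{F\ \mathrm{faithful}}\cW(F)+\sqrt{\rho\,\kappa\,T}.
\]
\end{theorem}

The competitors may use memory and need not be $\eta$-myopic. The proof, in Appendix~\ref{app:every}, shows that the rigid chains which slow down our follower also slow down every faithful follower.

\begin{remark}[The leader must know something about the rule]
Take $N=e^{\Omega(d)}$ unit vectors with $|v_i\cdot v_a|\le1/2$ for $a\ne i$. Let $\cA=[N]$, and let the three responses to $a$ pay $(1+v_i\cdot v_a)/4$, $3/8$ and $0$ under $h_i$. In this linear game the achievable means form the interval $[0,3/8]$ if $a\ne i$ and $[0,1/2]$ if $a=i$. So the means of any memoryless rule remain achievable after a simultaneous permutation of actions and hypotheses. Suppose the leader sees only rewards and knows the rule only up to a uniformly random such permutation. She then faces $N$ arms in random order, and plays the good one within $T$ rounds with probability at most $T/N$.
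\end{remark}

\section{Beyond optimism}\label{sec:linear}

\subsection{Restoring linearity}

In a linear game, the best response replaces a linear reward by a maximum of linear functions. We now show that a different response gives the leader a linear problem again. The follower in this section is not required to be $\eta$-myopic.

\begin{definition}
A map $\psi:\cA\to\R^D$ \emph{$\eps$-linearizes} a linear game if for every $\theta\in\Theta$ there are points $x_\theta(a)\in K_a$ and a vector $\omega_\theta\in\R^D$ such that
\[
\theta\cdot x_\theta(a)=\omega_\theta\cdot\psi(a)\ \text{ for all }a\in\cA,\qquad
\theta\cdot x_\theta(a)\ge V_{h_\theta}-\eps\ \text{ for some }a\in\cA .
\]
\end{definition}

The memoryless follower answers $a$ with a randomized response of mean feature $x_\theta(a)$. The leader then faces a linear bandit with known features $\psi$, sub-Gaussian noise and no misspecification.

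\begin{theorem}\label{thm:linear}
For $\eps\in(0,1]$, every $d$-dimensional linear game has an $\eps$-linearization with $D=\bO(d^4\log(2/\eps))$, $\|\psi(a)\|\le\sqrt{d+1}$ and $\|\omega_\theta\|\le d+1$. If every menu is centrally symmetric about some point, then $D=\bO(d^3\log(2/\eps))$ suffices.
\end{theorem}

Take $\eps=1/T$. Any algorithm with regret at most $R$ on such linear bandits then gives the team regret at most $R+1$. For instance, the algorithm of \citet{abbasi2011} gives $\widetilde\bO(D\sqrt T)$.

The rule is explicit. Let $c_a+M_a\B^d$ be the John ellipsoid of $K_a$, and attach nearly orthogonal isometric embeddings $U_a$ of $\R^d$ to the candidate actions. If the follower wants the team to reach the point $c_{a^\star}+M_{a^\star}v$ of $K_{a^\star}$, the response to $a$ is
\begin{equation}\label{eq:rule}
x_\theta(a)=c_a+M_aU_a^\top U_{a^\star}v .
\end{equation}
At $a^\star$ this is the desired point. At other actions the displacement is small enough to stay in the menu. The details are in Appendix~\ref{app:linear}.

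\subsection{A cubic lower bound}

\begin{theorem}\label{thm:cubic}
For all sufficiently large $d$, there is a $d$-dimensional linear game with centrally symmetric menus in which every $d^{-14}$-linearization has $D\gtrsim d^3/\log^2d$.
\end{theorem}

At this accuracy, Theorem~\ref{thm:linear} gives $D=\bO(d^3\log d)$. So the exponent $3$ is exact for symmetric menus. The lower bound places no restriction on the form or the norms of $\psi$ and $\omega_\theta$. It is proved in Appendix~\ref{app:cubic}. Together with Corollary~\ref{cor:leaders}, it shows that the follower can always restore the regret rate of the centralized problem but cannot always restore its dimension.

\section{Conclusions}

The curse of expertise depends on the expert being exactly myopic. An expert who may deviate with probability $\eta$ can restore the centralized guarantee at a price of $1/\eta$, without memory, without being observed, and without knowing the leader's algorithm. In linear games the expert can even hand the leader an exact linear bandit.

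Some questions remain. For linear games and small $\eta$, our regret bounds differ by a factor of up to $\sqrt d$. For non-symmetric menus, the optimal dimension of a linearization lies between $d^3$ and $d^4$. Theorem~\ref{thm:every} does not cover followers who deviate at the optimal action. Finally, our results are statistical. The cover can be exponentially large, and we make no claim of computational efficiency.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Alon(2009)]{alon2009}
N.~Alon. Perturbed identity matrices have high rank: Proof and applications. \emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem[Alon et~al.(1985)]{alon1985}
N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.

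\bibitem[Ananthakrishnan et~al.(2026)]{ananthakrishnan2026}
N.~Ananthakrishnan, M.~Bedaywi, M.~I. Jordan, S.~Russell, and N.~Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

\bibitem[Balcan et~al.(2025)]{balcan2025}
M.-F. Balcan, M.~Bernasconi, M.~Castiglioni, A.~Celli, K.~Harris, and Z.~S. Wu. Nearly-optimal bandit learning in Stackelberg games with side information. arXiv:2502.00204, 2025.

\bibitem[B{\i}y{\i}k et~al.(2021)]{biyik2021}
E.~B{\i}y{\i}k, A.~Lalitha, R.~Saha, A.~Goldsmith, and D.~Sadigh. Partner-aware algorithms in decentralized cooperative bandit teams. arXiv:2110.00751, 2021.

\bibitem[Brukhim et~al.(2023)]{brukhim2023}
N.~Brukhim, M.~Dud\'ik, A.~Pacchiano, and R.~Schapire. A unified model and dimension for interactive estimation. arXiv:2306.06184, 2023.

\bibitem[Dani et~al.(2008)]{dani2008}
V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

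\bibitem[Dong et~al.(2021)]{dong2021}
K.~Dong, J.~Yang, and T.~Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.

\bibitem[Foster et~al.(2020)]{foster2020}
D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

\bibitem[Goldman and Kearns(1995)]{goldman1995}
S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 50:20--31, 1995.

\bibitem[Hadfield-Menell et~al.(2016)]{hadfield2016}
D.~Hadfield-Menell, A.~Dragan, P.~Abbeel, and S.~Russell. Cooperative inverse reinforcement learning. \emph{NeurIPS}, 2016.

\bibitem[John(1948)]{john1948}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204, 1948.

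\bibitem[Kao et~al.(2022)]{kao2022}
H.~Kao, C.-Y. Wei, and V.~Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. \emph{ALT}, 2022.

\bibitem[Li et~al.(2022)]{li2022}
G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.

\bibitem[Pollack and Roy(1993)]{pollack1993}
R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316:573--577, 1993.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39:1221--1243, 2014.

\bibitem[Shannon(1948)]{shannon1948}
C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Technical Journal}, 27:379--423, 1948.

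\bibitem[Warren(1968)]{warren1968}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133:167--178, 1968.

\bibitem[Zhao et~al.(2023)]{zhao2023}
G.~Zhao, B.~Zhu, J.~Jiao, and M.~I. Jordan. Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518, 2023.

\end{thebibliography}

\newpage
\appendix

\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma is the only place where the randomness of the table is used.

\begin{lemma}\label{lem:table}
With probability at least $0.99$, the table has the following property. For all $\Delta>0$, all $g_0\in\cH_0$, and all $g_1,\dots,g_n\in\cH_0\setminus\{g_0\}$ whose actions $a_{g_1},\dots,a_{g_n}$ are distinct,
\[
\sum_{1\le i<j\le n}\min\{w_{g_j}(a_{g_i}),\Delta\}^2\le\frac{16}{\eta^2}\sum_{1\le i<j\le n}\big(f_{g_j}(a_{g_i})-f_{g_0}(a_{g_i})\big)^2+48nL\Delta^2 .
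\]
\end{lemma}

\begin{proof}
Fix $g_0,\dots,g_n$ with $n\ge2$. Call a pair $i<j$ \emph{revealing} if
\[
|f_{g_j}(a_{g_i})-f_{g_0}(a_{g_i})|\ge\eta\,w_{g_j}(a_{g_i})/2 .
\]
Condition on row $g_0$ of the table. The $g_j$ are distinct and $a_{g_i}\ne a_{g_j}$, so the entries $\xi(g_j,a_{g_i})$ for $i<j$ are independent fair bits. The two possible values of $f_{g_j}(a_{g_i})$ differ by $\eta w_{g_j}(a_{g_i})$, so at least one of them makes the pair revealing. Hence the pairs are revealing independently, each with probability at least $1/2$.

For $\tau\ge0$, let $P_\tau$ be the set of pairs with $w_{g_j}(a_{g_i})>\tau$. These sets do not depend on the table, and there are at most $n^2$ of them. If $|P_\tau|>48nL$, Hoeffding's inequality shows that fewer than a quarter of its pairs are revealing with probability at most $e^{-|P_\tau|/8}\le(3N)^{-6n}$. We have $\sum_{n\ge2}n^2N^{n+1}(3N)^{-6n}<0.01$. So with probability at least $0.99$, for all sequences and all $\tau$,
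\[
|P_\tau|\le4\,\#\{\text{revealing pairs in }P_\tau\}+48nL .
\]
Multiply by $2\tau$ and integrate over $[0,\Delta]$. The left side becomes the left side of the lemma. The right side becomes at most $4\sum_{\text{revealing}}w_{g_j}(a_{g_i})^2+48nL\Delta^2$, and the definition of a revealing pair finishes the proof.
\end{proof}

From now on, fix a table with this property.

\begin{lemma}\label{lem:extract}
Let $\cT$ be a set of $n$ rounds, each of which is $(\beta,\gamma)$-consistent and satisfies $V_{h_t}-f^\circ(a_t)>\Delta>0$. Then $(h_t,f^\circ(a_t))_{t\in\cT}$ has a subsequence that is a rigid chain at scale $\Delta$, whose length $k$ satisfies $n\lesssim k\,(\Gamma/\Delta^2+L)$.
\end{lemma}

\begin{proof}
All sums below range over rounds in $\cT$. We have $h_t\ne h^\circ$ on $\cT$, because $f^\circ(a_{h^\circ})=V_{h^\circ}$. By the second consistency inequality, each action occurs at most $m:=1+\gamma/\Delta^2$ times in $\cT$.

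\emph{Step 1: removing repetitions.} Independently for each action, select at most one of its occurrences in $\cT$, each occurrence having probability $1/m$. Two rounds with different actions are both selected with probability $1/m^2$. Apply Lemma~\ref{lem:table} to the selected sequence with $g_0=h^\circ$, and take expectations. By the first consistency inequality,
\[
\frac1{m^2}\sum_{s<t,\ a_s\ne a_t}\min\{w_{h_t}(a_s),\Delta\}^2\le\frac{16\,n\beta}{\eta^2m^2}+\frac{48\,nL\Delta^2}{m}.
\]
There are at most $nm$ pairs with $a_s=a_t$, and $L\ge1$. Therefore
\[
\sum_{s<t}\min\{w_{h_t}(a_s),\Delta\}^2\le n\big(16\beta/\eta^2+49mL\Delta^2\big).
\]
Define $e_{st}=\min\{\Delta,\ \sup_b|h_t(a_s,b)-f^\circ(a_s)|\}$. Every $h_t(a_s,b)$ is within $w_{h_t}(a_s)$ of $f_{h_t}(a_s)$, so
\[
e_{st}\le|f_{h_t}(a_s)-f^\circ(a_s)|+\min\{w_{h_t}(a_s),\Delta\}.
\]
Squaring and summing gives
\[
\sum_{s<t}e_{st}^2\le n\big(34\beta/\eta^2+98mL\Delta^2\big)\le nQ\Delta^2,\qquad Q:=100(\Gamma/\Delta^2+L).
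\]

\emph{Step 2: removing coincidences.} Start again from $\cT$, and keep each round independently with probability $p=1/(512Q)$. Then discard every kept $t$ for which the sum of $e_{st}^2$ over kept $s<t$ exceeds $\Delta^2/256$. By Markov's inequality, the expected number of discarded rounds is at most $256p^2nQ=pn/2$. So for some outcome at least $pn/2=n/(1024Q)$ rounds remain. Among them every $e_{st}$ is at most $\Delta/16$, so the truncation at $\Delta$ is inactive. They form a rigid chain.
\end{proof}

\begin{lemma}\label{lem:chain}
A rigid chain at scale $\Delta\ge8/T$ has length at most $d_E$.
\end{lemma}

\begin{proof}
Let the length be $k$, and choose $x_j=(a_{g_j},b_j)$ with $g_j(x_j)=V_{g_j}$. We use the \emph{last} function $g_k$ as the reference. For $j<k$, the triangle inequality through $(y_i)_{i<j}$ gives $\sum_{i<j}(g_j(x_i)-g_k(x_i))^2\le(\Delta/8)^2$. Also $g_j(x_j)-g_k(x_j)>(y_j+\Delta)-(y_j+\Delta/16)>\Delta/8$. Hence $k-1\le\dim_E(\cH,1/T)$.
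\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n(\Delta)$ count the consistent rounds with $V_{h_t}-f^\circ(a_t)>\Delta$. It is zero for $\Delta\ge1$. Since $\Gamma\ge L$, the last two lemmas give $n(\Delta)\lesssim d_E\Gamma/\Delta^2$ for all $\Delta\ge8/T$. Put $\Delta_0=8\sqrt{d_E\Gamma/T}\ge8/T$. The left side of \eqref{eq:main} equals
\[
\int_0^\infty n(\Delta)\,d\Delta\ \lesssim\ T\Delta_0+d_E\Gamma/\Delta_0\ \lesssim\ \sqrt{d_E\Gamma T}.
\]
Finally, $\cR(T)\le2+\E\sum_t(V_{h^\circ}-f^\circ(a_t))$. For an optimistic leader, the failure event in Definition~\ref{def:consistent} contributes at most $2$. Outside it, \eqref{eq:main} bounds the sum.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:leaders}}

The next lemma is standard. It applies to Algorithm~\ref{alg:follower}, and to any follower strategy when $\cH_0=\cH$. Let $S_t(g)=\sum_{s<t}(f_{g,s}-f_{h^\circ,s})^2$.

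\begin{lemma}\label{lem:conc}
However the leader's actions are chosen, with probability at least $1-1/T$ the following hold for all $t\le T$. The hypothesis $h^\circ$ passes Test~1. Every $g\in\cG$ that passes it has $S_t(g)\le10\kappa$. Every $g\in\cG$ that fails it has $S_t(g)>\kappa$.
\end{lemma}

\begin{proof}
Let $\zeta_s$ be $r_s$ minus its conditional mean given the past and $a_s$. It is conditionally sub-Gaussian with variance proxy $1+1/4$, and $|r_s-f_{h^\circ,s}-\zeta_s|\le1/T$. Put $\delta_s=f_{g,s}-f_{h^\circ,s}\in[-1,1]$. The two processes $\exp(\pm\frac25\sum_{s<t}\delta_s\zeta_s-\frac1{10}S_t(g))$ are supermartingales. By Ville's inequality and a union bound, with probability at least $1-1/T$ we have $2|\sum_{s<t}\delta_s\zeta_s|\le S_t(g)/2+5\log(2NT)$ for all $g$ and $t$. Expanding the squares gives
\[
\tfrac12S_t(g)-\kappa\ \le\ \ell_t(g)-\ell_t(h^\circ)\ \le\ \tfrac32S_t(g)+\kappa .
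\]
In particular $\ell_t(h^\circ)-\kappa\le\min_{\cG}\ell_t\le\ell_t(h^\circ)$. The three claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leaders}]
With Test~1 alone, Lemma~\ref{lem:conc} shows that the leader is $(10\kappa,10\kappa)$-optimistic, and Theorem~\ref{thm:main} applies.

For Test~2, fix $j,n\le T$. Sum $\zeta_s$ over the first (at most) $n$ plays of the $j$th distinct action to be played. By the Azuma--Hoeffding inequality, this sum exceeds $\sqrt{2.5\,n\log(2T^3)}$ in absolute value with probability at most $T^{-3}$. So with probability at least $1-1/T$, we have $n_t(a)(\hat\mu_t(a)-f^\circ(a))^2\le\kappa'$ for all $t$ and all played $a$. On this event $h^\circ$ passes Test~2, and any $g$ that passes it has $n_t(a_g)(V_g-f^\circ(a_g))^2\le4\kappa'$. With both tests the leader is therefore $(10\kappa,4\kappa')$-optimistic, and $\Gamma\lesssim\eta^{-2}L\log T$.

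For Thompson sampling we follow \citet{russo2014}. Let $\cC_t\subseteq\cH_0$ be the set passing both tests at time $t$, with $\cG=\cH_0$. Given the leader's observations, $h_t$ and $h^\circ$ have the same law. Hence $\E V_{h_t}=\E V_{h^\circ}$ and $\Pr(h_t\notin\cC_t)=\Pr(h^\circ\notin\cC_t)\le2/T$. The Bayesian regret is thus at most
\[
4+\E\sum_{t:\,h_t\in\cC_t}\big(V_{h_t}-f^\circ(a_t)\big)_+ .
\]
With probability at least $1-2/T$, all rounds in this sum are $(10\kappa,4\kappa')$-consistent. Now apply \eqref{eq:main}.
\end{proof}

\section{Proofs in Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:needle}
Let $\cA=[N]$ with $N$ large. Suppose $h_1,\dots,h_N$ satisfy $\overline{h_i}(a)=\mu+\Delta\one\{a=i\}$ and $w_{h_i}(a)\le w\le2\Delta\le1$. If $T\eta^2w^2\le\frac1{64}\log N$ and $4\le T\Delta^2\le\sqrt N$, then every leader and $\eta$-myopic follower have regret at least $\Delta T/4$ under some $h_i$.
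\end{lemma}

\begin{proof}
Let $m=\lceil\Delta^{-2}\rceil\le2\Delta^{-2}\le T/2$, and let $\Omega_i$ be the event that $i$ is played at least $m$ times. Let $Q$ be the law of the leader's history when all rewards are independent $\mathcal N(\mu,1)$ variables. Then $\sum_iQ(\Omega_i)\le T/m\le\sqrt N$, so we can fix $i$ with $Q(\Omega_i)\le N^{-1/2}$.

Let $P$ be the law of the history under $h_i$, modified so that all rewards after the $m$th play of $i$ are $\mathcal N(\mu,1)$. The modification does not change the probability of $\Omega_i$. In an unmodified round with $a_t\ne i$, the conditional law of the reward is $(1-\eta)\mathcal N(\mu,1)+\eta\nu$, where $\nu$ is a mixture of unit-variance Gaussians with means within $w$ of $\mu$. Its KL divergence from $\mathcal N(\mu,1)$ is at most its $\chi^2$ divergence. By convexity, that is at most $\eta^2(e^{w^2}-1)\le2\eta^2w^2$. In each of the at most $m$ unmodified plays of $i$, the means are within $\Delta$ of $\mu$, so the KL divergence is at most $\Delta^2/2$. The chain rule gives $\mathrm{KL}(P\|Q)\le\frac1{32}\log N+1$.

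By data processing, $P(\Omega_i)\log(1/Q(\Omega_i))\le\mathrm{KL}(P\|Q)+\log2$. Hence $P(\Omega_i)\le1/2$ for large $N$. Outside $\Omega_i$, at least $T/2$ rounds each lose at least $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts take $w^2=\log N/(256\,T\eta^2)$ and $\cB=\{0,1\}$.

(a) Let $\Delta=2\sqrt k\,w\le1/8$. For a table $\chi\in\{0,1\}^{N\times N}$, define
\[
h_i(a,b)=\tfrac12+\Delta\one\{a=i\}-w\one\{b\ne\chi(i,a)\}.
\]
Here $T\Delta^2=k\log N/(64\eta^2)\in[4,\sqrt N]$, so Lemma~\ref{lem:needle} gives the claimed regret. It remains to choose $\chi$ so that the eluder dimension is less than $2n$, where $n=\lceil200k\rceil$.

Consider an eluder sequence of length $2n$ with reference $h_{i_0}$. Its points are distinct, and its functions are distinct from each other and from $h_{i_0}$. As $|\cB|=2$, it has a subsequence of length $n$ with distinct actions $a_1,\dots,a_n$ and functions $h_{i_1},\dots,h_{i_n}$. Any two functions differ by at most $2\Delta$, so the scale $\eps'$ is below $2\Delta$. If $a_s\notin\{i_0,i_t\}$ and $\chi(i_t,a_s)\ne\chi(i_0,a_s)$, then $h_{i_t}$ and $h_{i_0}$ differ by $w$ at the $s$th point. So the number of pairs $s<t$ with $\chi(i_t,a_s)\ne\chi(i_0,a_s)$ is at most
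\[
n(4\Delta^2/w^2+2)\le18kn\le\tfrac14\tbinom n2 .
\]
For uniformly random $\chi$ and fixed indices, these mismatches are independent fair bits, so this has probability at most $e^{-n(n-1)/16}$. There are at most $N^{3n}$ choices of indices, and $(n-1)/16>3\log N$. Hence some $\chi$ admits no such sequence.

(b) Take $N=\lfloor e^{c'd}\rfloor$ unit vectors in $\R^{d-1}$ with $|v_i\cdot v_a|\le1/2$ for $i\ne a$, where $c'\in(0,1)$ is a small absolute constant. Let $\Delta=w/2$ and
\[
\theta_i=(v_i,1)/\sqrt2,\qquad\phi(a,0)=\sqrt2\,(2\Delta v_a,\tfrac12),\qquad\phi(a,1)=\sqrt2\,(0,\tfrac12+\Delta).
\]
This is a rescaled, finite version of the ReLU game of \citet{zhao2023}. It satisfies the hypotheses of Lemma~\ref{lem:needle} with $\mu=\frac12+\Delta$, provided $c=c'/8$ and $d$ is large. The regret is at least $\Delta T/4\gtrsim\sqrt{dT}/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}\label{app:every}

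Call a rigid chain at scale $\Delta\le1$ \emph{regular} if $V_{g_j}$ is nonincreasing in $j$, $V_{g_j}\le y_j+2\Delta$ for all $j$, and all $y_j$ lie in an interval of length $\Delta/4$.

\begin{lemma}\label{lem:regular}
If there is a regular chain of length $k+1$ at scale $\Delta$, then every faithful $F$ has $\cW(F)\ge\frac1{40}\min\{\Delta T,\,k\kappa/\Delta\}$.
\end{lemma}

\begin{proof}
The $g_j$ are distinct, since $\overline{g_j}(a_{g_i})\le y_i+\Delta/16<V_{g_i}$ for $i<j$. Let $\cG=\{g_1,\dots,g_{k+1}\}$, break ties by index, and let $h^\star=g_{k+1}$. The leader always selects the surviving hypothesis of least index. We work on the event of Lemma~\ref{lem:conc}, which has probability at least $1/2$.

For $j\le k$, let $T_j$ be the number of rounds with $h_t=g_j$. In such a round, faithfulness gives $f_{g_j,t}=V_{g_j}$, and rigidity gives $|f_{h^\star,t}-y_j|\le\Delta/16$. So the round increases $S_t(g_j)$ by an amount between $0.87\Delta^2$ and $5\Delta^2$. A surviving hypothesis has $S_t\le10\kappa$, and thus $T_j\le1+10\kappa/(0.87\Delta^2)\le12\kappa/\Delta^2$.

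Whatever the follower does, the rounds spent on $g_1,\dots,g_{j-1}$ contribute to $S_t(g_j)$ at most
\[
\frac{12\kappa}{\Delta^2}\sum_{i<j}\sup_{b,b'}\big(g_j(a_{g_i},b)-h^\star(a_{g_i},b')\big)^2\le\frac{12\kappa}{\Delta^2}\Big(\frac\Delta8\Big)^2\le\frac\kappa2 .
\]
No later hypothesis is selected while $g_j$ survives, and deleting $g_j$ requires $S_t(g_j)>\kappa$. So $g_j$ is deleted only after being selected at least $\kappa/(10\Delta^2)$ times. The leader therefore spends at least $\min\{T,k\kappa/(10\Delta^2)\}$ rounds on $g_1,\dots,g_k$. Each such round loses at least $V_{g_{k+1}}-y_j-\Delta/16\ge\Delta-\Delta/4-\Delta/16\ge\Delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let $\cW^*$ denote the infimum in the theorem, and fix a table as in Lemma~\ref{lem:table}. Run any of the leaders against $F_\xi$, and work on the event of Lemma~\ref{lem:conc}. Its complement contributes at most $1$ to the regret. Every round is $(10\kappa,10\kappa)$-consistent, so $\Gamma=10\rho\kappa$. Moreover $V_{h_t}$ is nonincreasing and at least $V_{h^\star}$. It suffices to bound $\sum_t(V_{h_t}-f^\circ(a_t))$.

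Fix $\Delta\in\{\frac12,\frac14,\dots\}$ and consider the rounds with $V_{h_t}-f^\circ(a_t)\in(\Delta,2\Delta]$. They have $f^\circ(a_t)\in[V_{h^\star}-2\Delta,V_{h^\star}]$. Split them into eight groups by cutting this interval into equal parts. From a group of size $n\ge1$, Lemma~\ref{lem:extract} extracts a regular chain of some length $k+1$ with $n\lesssim(k+1)\rho\kappa/\Delta^2$. Since also $n\le T$, the group contributes at most
\[
2\Delta n\ \lesssim\ \rho\min\{\Delta T,k\kappa/\Delta\}+\min\{\Delta T,\rho\kappa/\Delta\}\ \lesssim\ \rho\,\cW^*+\min\{\Delta T,\rho\kappa/\Delta\},
\]
where the last step is Lemma~\ref{lem:regular}. Sum over the $\bO(\log T)$ scales $\Delta\ge1/(2T)$. The last terms sum to $\bO(\sqrt{\rho\kappa T})$, and the remaining rounds contribute $\bO(1)$.
\end{proof}

\section{Proofs in Section~\ref{sec:linear}}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

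\begin{proof}
Let $\lambda=d$ in general, and $\lambda=\sqrt d$ for symmetric menus. John's theorem \citep{john1948}, applied in the affine hull of $K_a$, gives a vector $c_a$ and a possibly singular $d\times d$ matrix $M_a$ with
\[
c_a+M_a\B^d\subseteq K_a\subseteq c_a+\lambda M_a\B^d .
\]
Since $K_a\subseteq\B^d$, we have $\|c_a\|\le1$ and $\|M_a\|\le1$. Let $\cA_\eps$ consist of the actions $a_{h_\theta}$ for $\theta$ in an $\eps/2$-net of $\Theta$. Then $|\cA_\eps|\le(5/\eps)^d$, and every $\theta\in\Theta$ has some $a^\star\in\cA_\eps$ with $\overline{h_\theta}(a^\star)\ge V_{h_\theta}-\eps$.

For $a\in\cA_\eps$, draw independent uniformly random $m\times d$ matrices $U_a$ with orthonormal columns. For fixed unit vectors $u,u'$ and $a\ne a'$, the product $U_au\cdot U_{a'}u'$ exceeds $1/(2\lambda)$ with probability at most $e^{-m/(8\lambda^2)}$. The norm $\|U_a^\top U_{a'}\|$ is at most twice the maximum of this product over a $1/4$-net of the sphere, which we can take of size at most $9^d$. By a union bound, for some $m=\bO(\lambda^2d\log(2/\eps))$ we can fix the matrices so that $\|U_a^\top U_{a'}\|\le1/\lambda$ for all $a\ne a'$. Put $U_a=0$ for $a\notin\cA_\eps$.

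Given $\theta$, choose $a^\star$ as above. Write a maximizer of $\theta\cdot x$ over $K_{a^\star}$ as $c_{a^\star}+M_{a^\star}v$ with $\|v\|\le\lambda$, and define $x_\theta$ by \eqref{eq:rule}. Then $x_\theta(a^\star)$ is this maximizer. For $a\ne a^\star$ we have $\|U_a^\top U_{a^\star}v\|\le1$, so $x_\theta(a)\in K_a$. Finally, $\theta\cdot x_\theta(a)=\omega_\theta\cdot\psi(a)$ for
\[
\psi(a)=\big(c_a,\ M_aU_a^\top\big),\qquad\omega_\theta=\big(\theta,\ \theta\,(U_{a^\star}v)^\top\big),
\]
where $d\times m$ matrices are read as vectors. Thus $D=d+dm$, $\|\psi(a)\|^2\le1+d$ and $\|\omega_\theta\|^2\le1+\lambda^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cubic}}\label{app:cubic}

We use two published results.
\begin{itemize}
\item \citet{alon2009}: if an $n\times n$ real matrix has unit diagonal and off-diagonal entries at most $\alpha$ in absolute value, where $1/(2\sqrt n)\le\alpha<1/4$, then its rank is $\gtrsim\log n/(\alpha^2\log(1/\alpha))$.
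\item \citet{warren1968} and \citet{pollack1993}: $P$ real polynomials of degree at most $r$ in $\ell\le P$ variables realize at most $(\bO(rP/\ell))^\ell$ sign patterns in $\{-,0,+\}^P$.
\end{itemize}
For a small absolute constant $c_1\in(0,1)$, set
\[
p=\lfloor(d-1)/2\rfloor,\quad n=2^p,\quad J=p^{11},\quad\mu=10\sqrt{\log p/p},\quad q=\lfloor c_1p^2/\log^2p\rfloor .
\]
A \emph{short relation} among $y_1,\dots,y_n\in\R^q$ is a pair $(i,S)$ with $i\notin S$ such that $(y_s)_{s\in S}$ is linearly independent and $y_i=\sum_{s\in S}\lambda_sy_s$ with $\sum_s|\lambda_s|\le1/(4\mu)$. Note that $|S|\le q$.

\begin{lemma}\label{lem:design}
For large $p$, there are sets $I_1,\dots,I_n\subseteq[J]$ with the following property. For all vectors $\psi_1,\dots,\psi_n\in\R^{p^3}$ and all linear maps $\Pi_1,\dots,\Pi_J:\R^{p^3}\to\R^q$, there are $j\in[J]$ and a short relation $(i,S)$ among $\Pi_j\psi_1,\dots,\Pi_j\psi_n$ such that $j\in I_i$ and $j\notin I_s$ for all $s\in S$.
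\end{lemma}

\begin{proof}
\emph{There are many relations.} We claim that any $n/2$ vectors in $\R^q$ contain a short relation. A representation of minimal $\ell^1$ norm can be chosen with linearly independent support. So if there is no short relation, each $y_i$ lies outside $\frac1{4\mu}\conv\{\pm y_s:s\ne i\}$. By separation, some linear functional equals $1$ at $y_i$ and is at most $4\mu$ in absolute value at the other vectors. The values of these functionals form a matrix of rank at most $q$. Alon's bound says that its rank is $\gtrsim p^2/\log^2p$, a contradiction for small $c_1$. By greedy removal, any $n$ vectors contain at least $n/(2(q+1))$ short relations with disjoint index sets $\{i\}\cup S$.

\emph{There are few types.} The \emph{type} of $(\psi,\Pi)$ is the set of triples $(j,i,S)$ such that $(i,S)$ is a short relation among the vectors $\Pi_j\psi_s$. Let $G_S$ be the Gram matrix of $(\Pi_j\psi_s)_{s\in S}$. Let $G_S^{(s)}$ be $G_S$ with column $s$ replaced by the inner products with $\Pi_j\psi_i$. By Cramer's rule, $(j,i,S)$ belongs to the type exactly when
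\[
\det G_S>0,\qquad\det G_{S\cup\{i\}}=0,\qquad4\mu\sum_{s\in S}\sigma_s\det G_S^{(s)}\le\det G_S\ \text{ for all }\sigma\in\{\pm1\}^S .
\]
So the type is determined by the signs of $e^{\bO(pq)}$ polynomials of degree at most $4(q+1)$ in $(n+Jq)p^3\le2np^3$ variables. Hence there are at most $\exp(\bO(np^4q))\le\exp(\bO(np^6))$ types.

\emph{Random sets work.} Put each $j$ in each $I_i$ independently with probability $1/(q+1)$. Fix a type, and for each $j$ fix at least $n/(2(q+1))$ disjoint relations in it. Each of them has the required membership pattern with probability at least $1/(e(q+1))$, and these events are independent. They all fail with probability at most $\exp(-Jn/(2e(q+1)^2))\le\exp(-\Omega(np^7))$. A union bound over types completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
\emph{The game.} Take a $J$-ary tree of depth $k=\lfloor p/2\rfloor$. We attach a subspace $Z_v\subseteq\R^p$ to each node, starting with $\R^p$ at the root. At an internal node $v$, choose unit vectors $u_{v,1},\dots,u_{v,J}\in Z_v$ with pairwise inner products at most $\mu$ in absolute value. Give the $j$th child $vj$ the subspace $Z_v\cap u_{v,j}^\perp$. Random unit vectors have the required property with positive probability, since $\dim Z_v\ge p/2$ and $J^2e^{-p\mu^2/4}<1$.

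The leader's actions are the pairs $a=(v,i)$ with $v$ internal and $i\in[n]$. There are at most $p^{6p}$ of them. So we can give them unit labels $e_a\in\R^p$ at pairwise distance at least $p^{-7}$. Then $e_a\cdot e_{a'}\le1-\delta$ for $a\ne a'$, where $\delta=p^{-14}/2$. The responses to $a=(v,i)$ are the points $x$ of
\[
X_a=\{0\}\cup\{\pm u_{v,j}:j\in I_i\}.
\]
Formally $\cB=\{0,\pm1,\dots,\pm J\}$, and unavailable indices give $x=0$. The features and parameters, padded with zeros to dimension $d$, are
\[
\phi(a,x)=\sqrt3\,\big(\tfrac12,\ \tfrac18e_a,\ \tfrac\delta{32}x\big),\qquad\theta_{a^\star,u}=(1,e_{a^\star},u)/\sqrt3,
\]
where $a^\star$ is any action and $u$ is any unit vector. All norms are at most $1$, all rewards lie in $[0,1]$, and all menus are centrally symmetric.

\emph{What a linearization provides.} Let $\psi$ be an $\eps$-linearization of dimension $D$, with $\eps=d^{-14}\le\delta/64$. Put $\tilde\psi(a)=(\psi(a),1,e_a)$. We may assume $D+p+1\le p^3$, since otherwise we are done. Fix $a^\star=(v,i)$ and $j\in I_i$, and let $\theta=\theta_{a^\star,u_{v,j}}$. For each $a$ there is $\bar x_a\in\conv X_a$ with
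\[
\omega_\theta\cdot\psi(a)=\tfrac12+\tfrac18e_{a^\star}\cdot e_a+\tfrac\delta{32}\,u_{v,j}\cdot\bar x_a .
\]
So there is a linear functional $\Lambda$ with $\Lambda(\tilde\psi(a))=u_{v,j}\cdot\bar x_a$ for all $a$. The team optimum is $\frac58+\frac\delta{32}$, and every $a\ne a^\star$ falls short of it by at least $\delta/8$. The $\eps$-optimal action must therefore be $a^\star$. We conclude that
\begin{enumerate}
\item[(i)] $\Lambda(\tilde\psi(v,i))\ge1/2$;
\item[(ii)] $|\Lambda(\tilde\psi(v,s))|\le\mu$ whenever $j\notin I_s$;
\item[(iii)] $\Lambda(\tilde\psi(a))=0$ for every action $a$ in the subtree rooted at $vj$, because there $X_a\subseteq u_{v,j}^\perp$.
\end{enumerate}

\emph{The dimension drops at every level.} Let $W_v$ be the span of the vectors $\tilde\psi(a)$ over the actions in the subtree rooted at $v$. We claim that every internal node $v$ has a child with $\dim W_v-\dim W_{vj}>q$. If not, then for each $j$ there is a linear map $\Pi_j$ into $\R^q$ with $W_v\cap\ker\Pi_j=W_{vj}$. Apply Lemma~\ref{lem:design} to these maps and the vectors $\tilde\psi(v,1),\dots,\tilde\psi(v,n)$. It gives $j$, $i$ and $S$, with $j\in I_i$ and $j\notin I_s$ for $s\in S$, such that
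\[
\tilde\psi(v,i)-\sum_{s\in S}\lambda_s\tilde\psi(v,s)\in W_{vj},\qquad\sum_{s\in S}|\lambda_s|\le\frac1{4\mu}.
\]
Apply the functional $\Lambda$ associated with $(v,i)$ and $j$. Properties (i)--(iii) give $1/2\le1/4$, a contradiction. Following such children from the root to a leaf yields $D+p+1\ge kq\gtrsim d^3/\log^2d$.
\end{proof}

\end{document}
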